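# The price of constant mixing weights: sharp bounds on the functional rank of conditional probability tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of regressions for $M$ categorical responses can let its mixing weights depend on the predictors, or it can hold them constant. The functional rank of Molstad and Zhang (2022) counts the components needed under the second choice. We determine how this count depends on the number $K$ of components needed under the first. The answer is governed by the regularity of the component regressions. With unrestricted regressions, every model whose response probabilities are bounded away from zero is reproduced exactly by $O(KM)$ components, and this order is sharp. With continuous regressions, every model with separated states and nonconstant weights requires a number of components exponential in $M$. For large $M$, uniform error $\varepsilon$ costs $D/\varepsilon$ continuous components, up to a logarithm of the dimension, where $D$ is a sum of topological widths of the weight function. The worst case with $p$ predictors is asymptotic to $\min(p,K-1)/\varepsilon$. With multinomial logistic regressions, the smallest Kullback–Leibler error is asymptotically the mutual information between the latent state and the predictors, at every rank between $K$ and $e^{o(M)}$. We also show that the joint multinomial logistic model can have infinite functional rank.

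## 1 Introduction

We study how many components a mixture of regressions needs when its mixing weights may not depend on the predictors. Let $Y=(Y_1,\dots,Y_M)$ take values in $\mathcal Y=[c_1]\times\cdots\times[c_M]$, where $M\ge2$ and each $c_m\ge 2$. Let the predictor $X$ take values in $\mathcal X\subseteq\mathbb R^p$. The law of $Y$ given $X=x$ is an $M$-way probability tensor $P(x)$, which has rank one exactly when the responses are conditionally independent.

There are two standard ways to assemble $P$ from rank-one probability tensors. The first is
$$P(x)=\sum_{k=1}^K w_k(x)\,Q_k(x),\tag{1}$$
where $w_k(x)=\Pr(Z=k\mid X=x)$ for a latent state $Z$. This is a mixture of experts (Jacobs et al., 1991), or latent class regression (Bandeen-Roche et al., 1997), with *gate* $w$ and rank-one *experts* $Q_k$. Absent further restrictions, (1) says only that each tensor $P(x)$ has probability tensor rank at most $K$. The second is
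$$\widehat P(x)=\sum_{r=1}^R\delta_r\,P_r(x),\tag{2}$$
where the probability vector $\delta$ is constant, so that the latent state is independent of $X$. We call (2) a *fit*, and the rank-one-valued maps $P_r$ its *links*.

Molstad and Zhang (2022) define the functional rank of $P$ as the least $R$ for which $P$ has the form (2). They build a scalable method on (2) with multinomial logistic links. Their reasons for expecting low rank concern the individual tensors $P(x)$, and hence (1). The passage to (2) is an assumption. They also suggest that a gate may add little, because (2) already has many regression parameters. Both points turn on one question: how large must $R$ be for (2) to do what (1) does with $K$ states? We answer it for four classes of links.

Much is known about the rank of a single probability tensor (Dunson and Xing, 2009; Montúfar, 2013; Johndrow et al., 2017) and about approximation by gated mixtures (Jiang and Tanner, 1999). For constant weights, Norets (2010) gives upper bounds for a univariate continuous response by placing components at conditional quantiles. Barrientos et al. (2012) show that priors with constant weights can have full support. Wade et al. (2023) compare the two constructions through predictive formulas and simulations. He et al. (2026) give an example of a gated regression function that no finite constant-weight combination of its type of expert reproduces. We are not aware of earlier matching bounds on $R$.

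Two other lines of work are close to ours. In the theory of minimum entropy couplings, Li (2021, Theorem 8) implies that about $K\log_2(1/\varepsilon)$ fixed weights can be grouped to approximate any distribution on $[K]$ within $\varepsilon$. Exact grouping requires infinitely many weights. In random dynamics, Blumenthal and Corson (1970) and Jost et al. (2015) ask when a Markov kernel is a mixture of continuous maps. Those results concern existence, whereas ours concern the number of maps.

We make three contributions, summarized in Table 1.

First, the functional rank of a model with positive response probabilities exceeds its pointwise rank by at most a factor of order $M$. Even its finiteness is not evident, since finitely many weights have finitely many subset sums.

Second, continuity of the links changes the answer from linear to exponential in $M$. We identify the topological quantity that controls approximation by continuous links.

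Third, in prediction with Lipschitz or logistic links, subexponentially many components cannot replace a gate. For logistic links we determine the limiting loss exactly.

| Links | Price of constant weights | Theorem |
|---|---|---|
| Unrestricted | In the worst case, $\Theta(KM)$ components for equality and about $K\log(1/\varepsilon)$ for error $\varepsilon$ | 1, 2 |
| Continuous | $e^{\Theta(M)}$ components for equality; $D(w)/\varepsilon$, up to a logarithm of the dimension, for error $\varepsilon$ | 3 |
| $\Lambda$-Lipschitz | An average error of order $1/\Lambda$ remains for $R\le e^{o(M)}$ | 4 |
| Logistic | Kullback–Leibler error $I(Z;X)-o(1)$ for $K\le R\le e^{o(M)}$ | 5 |

*Table 1. Results for large $M$ and a nonconstant gate, under the assumptions stated below.*

## 2 Model

### 2.1 Exact and approximate functional rank

Throughout, $P$ has the form (1) with $K\ge2$. We identify probability tensors with distributions on $\mathcal Y$ and write $\mathrm{TV}$ for total variation distance. For a vector $v$, let $|v|=\sum_k|v_k|$. Inequalities, maxima and positive parts of vectors are taken entrywise, and $e_k$ is the $k$th basis vector.

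**Definition 1.** For $\varepsilon\ge0$, let $R_\varepsilon(P)$ be the least $R$ for which some fit (2) satisfies $\sup_x\mathrm{TV}\{P(x),\widehat P(x)\}\le\varepsilon$. Let $R^{\rm c}_\varepsilon(P)$ be the least such $R$ when the links must be continuous. Either number may be infinite.

Thus $R_0(P)$ is the functional rank of Molstad and Zhang (2022, Definition 2).

### 2.2 Assumptions

For rank-one probability tensors $Q=q_1\circ\cdots\circ q_M$ and $Q'=q'_1\circ\cdots\circ q'_M$, written as outer products of their marginals, define the metric
$$\rho(Q,Q')=\frac1M\sum_{m=1}^M\mathrm{TV}(q_m,q'_m).$$
Each result states which of the following assumptions it uses.

**A1. (Positivity)** Every marginal probability of every $Q_k(x)$ is at least $\eta>0$.

**A2. (Separation)** $\rho\{Q_k(x),Q_l(x)\}\ge\Delta>0$ for all $x$ and all $k\ne l$.

**A3. (Continuity)** $\mathcal X$ is a compact box in $\mathbb R^p$, and $w,Q_1,\dots,Q_K$ are continuous.

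Logistic experts with bounded logits satisfy A1. Assumption A2 holds when each pair of states differs appreciably on a fixed fraction of the responses. We write
$$\kappa_K=\log\frac K{K-1},\qquad\text{so that}\qquad K-1\le\kappa_K^{-1}\le K .$$
All proofs are in the Supplementary Material at the end of the article.

## 3 Functional rank with unrestricted links

### 3.1 Upper and lower bounds

**Theorem 1.** (i) For $0<\varepsilon<1$, we have $R_\varepsilon(P)\le\lceil\kappa_K^{-1}\log(1/\varepsilon)\rceil$.

(ii) Under A1,
$$R_0(P)\le\kappa_K^{-1}\{(M-1)\log(1/\eta)+2\log K\}+(K-1)M .$$

Part (i) is a greedy allocation in the spirit of Kocaoglu et al. (2017), and its order follows from Li (2021). Part (ii) uses the product structure. A chain of $M$ components with fixed weights can transfer any sufficiently small mass from one expert to another, one response at a time. This removes the greedy remainder exactly.

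Both bounds are attained by a very simple gate. Put
$$w^\star(\xi)=(1-(K-1)\xi,\ \xi,\dots,\xi),\qquad 0<\xi<1/(K-1).$$
These are the values of $\operatorname{softmax}(x,0,\dots,0)$ for $x\in\mathbb R$. Let $N=\prod_mc_m/\max_mc_m$.

**Theorem 2.** Suppose that the range of $w$ contains every $w^\star(\xi)$.

(i) If $K\le N$, there are constant experts for which, for all $\varepsilon>0$,
$$R_\varepsilon(P)\ge\kappa_K^{-1}\log\frac1{2K(M+2)\varepsilon}.$$

(ii) For all experts satisfying A2,
$$R_0(P)\ge\kappa_K^{-1}\left[\Delta^2M/32-\log\{2K^2(M+2)\}\right].$$

(iii) Fix $K$ and $M$, and let each $c_m=K$. There are constant experts satisfying A1 for which, as $\eta\to0$,
$$R_0(P)\ge\kappa_K^{-1}(M-1)\log(1/\eta)-O(1).$$

So the order $KM$ in Theorem 1 is sharp, and so are the coefficients of $\log(1/\varepsilon)$ and $\log(1/\eta)$.

### 3.2 Comparison with the vectorized model

The vectorized model is a single multinomial logistic regression on all cells of $\mathcal Y$. Every probability tensor has rank at most $N$ (Molstad and Zhang, 2022, Proposition 1), which suggests that (2) contains the vectorized model once $R$ is large enough. This is not so, even with unrestricted links.

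**Corollary 1.** Every $P$ satisfies $R_\varepsilon(P)\le\lceil\kappa_N^{-1}\log(1/\varepsilon)\rceil$ for $0<\varepsilon<1$. For all $c_1,\dots,c_M$, some vectorized model on $\mathcal X=\mathbb R^2$ satisfies
$$R_\varepsilon(P)\ge\kappa_N^{-1}\log\frac{1}{2N(M+2)\varepsilon}\qquad\text{for all }\varepsilon>0 .$$
In particular, its functional rank is infinite.

## 4 Functional rank with continuous links

### 4.1 Widths of the gate

The links of Theorem 1 jump from one expert to another as $x$ moves. A continuous link must travel between them. Under A2 with $M$ large, it passes on the way through tensors that are nearly singular to $P(x)$, and there its whole weight counts as error. What matters is therefore how many components are forced to travel at the same $x$. The following one-sided version of the classical Alexandrov widths measures this.

**Definition 2.** Call a subset of a Euclidean space *$t$-flat* if it lies in a finite union of affine subspaces of dimension at most $t$. For integers $t\ge0$, let
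$$\omega_t(w)=\inf_v\ \sup_{x\in\mathcal X}\{1-|v(x)|\},$$
where $v:\mathcal X\to\mathbb R^K$ ranges over continuous maps with $0\le v\le w$ and $t$-flat image. The *total width* of the gate is $D(w)=\sum_{t\ge0}\omega_t(w)$.

Put $d=\min(p,K-1)$, and let $\mathbb S$ be the simplex with vertices $e_1,\dots,e_{d+1}$.

**Proposition 1.** Assume A3.

(i) The widths are nonincreasing in $t$, with $\omega_0=1-\sum_k\min_xw_k(x)$ and $\omega_t=0$ for $t\ge d$. Hence $\omega_0\le D(w)\le d\,\omega_0\le d$, and $D(w)>0$ exactly when $w$ is nonconstant.

(ii) Suppose that $w\{\iota(u)\}=a+\theta u$ for all $u\in\mathbb S$, where $\iota:\mathbb S\to\mathcal X$ is continuous, $a\ge0$ is a vector and $\theta>0$. Then $\omega_t\ge\theta$ for every $t<d$.

For example, take $K=p+1$ and the gate $\operatorname{softmax}(x_1,\dots,x_p,0)$ on $[-B,B]^p$ with $B>\log K$. Part (ii), with every entry of $a$ equal to $e^{-B}$, gives $p(1-Ke^{-B})\le D(w)\le p$.

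### 4.2 The number of continuous components

The next theorem, our main result, applies to each model individually.

**Theorem 3.** Assume A3, and suppose that $D=D(w)>0$.

(i) Under A2, for every $\varepsilon\ge0$,
$$R^{\rm c}_\varepsilon(P)\ \ge\ \frac{D}{\varepsilon+\sqrt D\,e^{-\Delta^2M/64}}-K^2 .$$

(ii) For $0<\varepsilon\le1/4$,
$$R^{\rm c}_\varepsilon(P)\ \le\ \min\left\{\frac{d\,\omega_0}{\varepsilon}+\frac{8K^2}{\sqrt\varepsilon},\ \ 32\lceil\log_2(d+1)\rceil\Big(\frac D\varepsilon+2K^2\Big)\right\}.$$

(iii) Under A1, $R_0^{\rm c}(P)\le\lceil\eta^{-M}\rceil$.

**Corollary 2.** Fix $K,p,\eta,\Delta$ and a nonconstant gate. Along any sequence of models satisfying A1–A3 with $M\to\infty$,
$$R_0(P)\asymp M\qquad\text{and}\qquad\log R_0^{\rm c}(P)\asymp M .$$
Suppose also that $\varepsilon\to0$ with $\log(1/\varepsilon)=o(M)$. If $K=2$ or $p=1$, then
$$\varepsilon R^{\rm c}_\varepsilon(P)\to1-\sum_k\min_xw_k(x).$$
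In general $\limsup\varepsilon R^{\rm c}_\varepsilon(P)\le\min(p,K-1)$, and for some gates the limit exists and equals this bound.

Thus a model with two separated states, one predictor and a logistic gate has pointwise rank two and functional rank of order $M$. Its continuous functional rank is exponential in $M$.

## 5 Statistical analysis of prediction error

We now let $X$ be random and average the error over $X$. The lower bounds in this section hold for every fit in the stated class. They therefore bound the risk of every estimator with values in that class, at every sample size.

### 5.1 Lipschitz links

Under average error, continuity alone is no restriction, because a link can travel very quickly. A bound on its roughness restores the obstruction.

**A4. (Cheeger inequality)** $\mathcal X$ is convex, $X$ has a density, and $\mathrm E|f(X)-\mathrm Ef(X)|\le C_X\,\mathrm E\|\nabla f(X)\|_2$ for all bounded Lipschitz $f$.

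For the standard normal law and the uniform law on the unit cube, $C_X$ can be taken independent of $p$ (Bobkov and Houdré, 1997).

**Theorem 4.** Assume A2 and A4. If the experts and links are $\Lambda$-Lipschitz with respect to $\rho$, then
$$\mathrm E\,\mathrm{TV}\{P(X),\widehat P(X)\}\ \ge\ \frac{\mathrm E|w(X)-\mathrm Ew(X)|}{4+8C_X\Lambda/\Delta}-(R+2K)e^{-\Delta^2M/32}.$$
Conversely, suppose that the experts are $\Lambda/2$-Lipschitz and that the partial sums $w_1+\dots+w_k$ are $\Lambda_w$-Lipschitz, with $\Lambda_w>0$. Then some fit with $R$ components and $\Lambda$-Lipschitz links has uniform error at most $K(4\Lambda_w/\Lambda+1/R)$.

For a fixed gate, the best error thus stops improving in order once $R$ reaches $\Lambda$, and it stays at that level for all subexponential $R$.

### 5.2 Multinomial logistic links

Call a link or an expert *logistic* if each of its $M$ marginals is a multinomial logistic regression on $(1,x)$. No bound is placed on the coefficients of a link.

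**A5. (Anti-concentration)** For some $L\ge1$, every affine function $\ell$ and every $s>0$ satisfy $\Pr\{|\ell(X)|<s\,\mathrm E|\ell(X)|\}\le Ls$.

Every log-concave law satisfies A5 with an absolute constant $L$ (Carbery and Wright, 2001). Let $\mathcal E_R$ be the infimum of $\mathrm E\,\mathrm{KL}\{P(X)\,\|\,\widehat P(X)\}$ over all fits with $R$ logistic links. Let $I(Z;X)$ be the mutual information between the latent state in (1) and the predictor.

**Theorem 5.** Suppose that the experts are logistic and that A1, A2 and A5 hold. For every measurable gate and every $R\ge K$,
$$I(Z;X)-\frac{64K}{\eta}\sqrt{\frac L\Delta}\left[\frac{2\log\{(R+K)M\}}{M}\right]^{1/4}\ \le\ \mathcal E_R\ \le\ I(Z;X).$$

The bounds do not involve $p$. The upper bound comes from keeping the $K$ true experts and replacing the gate by its mean. The lower bound says that, as $M\to\infty$, no fit with $e^{o(M)}$ components does better.

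Since $I(Z;X)\le\log K$, the loss is small relative to a deviance that grows with $M$. This is consistent with the robustness to misspecification that Molstad and Zhang (2022) observed. For large $M$, however, the flexibility of additional components contributes nothing to that robustness.

**Remark 1.** If A1 and A2 hold only on a set $G$ with $\Pr(X\in G)\ge1/2$, the theorem applies to the law of $X$ given $G$. That law satisfies A5 with constant $4L$.

**Remark 2.** The range $R\le e^{o(M)}$ cannot be enlarged to $e^{O(M)}$. Take binary responses, two constant experts, and a logistic gate in $a^\top x$. Draw $y^1\sim Q_1$ and $y^2\sim Q_2$, and draw a threshold from $n$ equally spaced quantiles of the logistic law. Return $y^1$ if $a^\top x$ exceeds the threshold, and $y^2$ otherwise. This is a constant-weight mixture of $n4^M$ limits of logistic links, and it reproduces the gate within $1/n$. Mixing in each expert with weight $1/n$ gives $\mathcal E_{n4^M+2}=O(1/n)$, uniformly in $M$.

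## 6 Discussion

Low pointwise rank does imply low functional rank when the response probabilities are positive. For many responses and separated states, however, the implication holds only through discontinuous links. With the links used in practice, independence of $Z$ and $X$ is a substantive assumption, and overspecifying $R$ does not relax it.

The phenomenon is not specific to categorical data. Parts (i) and (ii) of Theorem 3 use only two properties of the component family: it can be contracted to a point, and distant members admit tests with small error. They therefore hold for mixtures of $N(\mu,\sigma^2I)$ regressions with a common known $\sigma$. One takes $\rho$ to be the Euclidean distance between means and replaces $M$ by $1/(4\sigma^2)$.

Three limitations remain. We have not optimized the constants in the bounds that use A2, and those bounds are informative only for large $M$. We do not know whether the logarithmic factor in Theorem 3(ii) is needed for some gates. We have also not determined the exact exponential growth rate of $R_0^{\rm c}$.

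# Supplementary Material

## S1 Proof of Theorem 1

**Part (i).** Fix $x$ and start from $u=w(x)$. At step $r=1,2,\dots$, subtract $\delta_r=K^{-1}(1-1/K)^{r-1}$ from a largest entry of $u$, say the $k$th, and put $P_r(x)=Q_k(x)$. Before this step $|u|=K\delta_r$, so $u$ stays nonnegative. After $n$ steps,
$$P(x)=\sum_{r=1}^n\delta_rP_r(x)+\sum_{k=1}^Ku_kQ_k(x),\qquad |u|=e^{-n\kappa_K}.\tag{S1}$$
Adding $e^{-n\kappa_K}$ to $\delta_n$ gives a fit with error at most $e^{-n\kappa_K}$. This proves (i).

Part (ii) rests on the following lemma.

**Lemma S1.** Put $b_j=\eta^j$ for $0\le j<M$, and $b_M=0$. Let $Q,Q'$ be rank-one probability tensors, with every marginal probability of $Q$ at least $\eta$. For each $\tau\in[0,\eta^{M-1}]$, the tensor $(1-\tau)Q+\tau Q'$ is a mixture of $M$ rank-one probability tensors with weights $b_{j-1}-b_j$, $j\in[M]$.

*Proof.* Let $a_j=b_j-\tau$. By telescoping,
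$$(1-\tau)Q+\tau Q'=a_0Q-a_MQ'=\sum_{j=1}^Mq'_1\circ\cdots\circ q'_{j-1}\circ(a_{j-1}q_j-a_jq'_j)\circ q_{j+1}\circ\cdots\circ q_M .$$
For $j<M$ we have $0\le a_j\le\eta a_{j-1}$, so $a_{j-1}q_j\ge a_jq'_j$. For $j=M$ the same inequality holds because $a_{M-1}\ge0\ge a_M$. The $j$th term is therefore nonnegative, with total mass $a_{j-1}-a_j=b_{j-1}-b_j$. ∎

**Part (ii).** In (S1) take $n=\lceil\kappa_K^{-1}\{(M-1)\log(1/\eta)+2\log K\}\rceil$, so that $|u|\le\eta^{M-1}/K^2$. Let $l$ be the state chosen at the first step. Put $m_0=(1/K+|u|)/(K-1)$. This number does not depend on $x$ and is at least $1/K^2$.

The first component and the remainder in (S1) together equal
$$\frac1KQ_l+\sum_ku_kQ_k=\sum_{k\ne l}m_0\Big\{\Big(1-\frac{u_k}{m_0}\Big)Q_l+\frac{u_k}{m_0}Q_k\Big\}.$$
Since $u_k/m_0\le\eta^{M-1}$, Lemma S1 applies to each of the $K-1$ terms. We obtain an exact fit with $n-1+(K-1)M$ components, whose weights do not depend on $x$. ∎

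## S2 Three lemmas for the lower bounds

Fix $x$, a fit, and a radius $h\in(0,\Delta]$. Say that component $r$ *serves* state $k$ if $\rho(P_r,Q_k)\le h$. Let $n_k$ be the total weight of the components that serve $k$, and put $\zeta_h=e^{-h^2M/2}$.

**Lemma S2.** Under A2, there are disjoint sets $E_1,\dots,E_K\subseteq\mathcal Y$ with
$$Q_k(E_k^{\,c})\le(R+K)\zeta_h\qquad\text{and}\qquad\widehat P(E_k)\le n_k+\zeta_h .$$

*Proof.* Suppose that $\rho(Q,Q')\ge h$. Count the indices $m$ with $q_m(y_m)>q'_m(y_m)$. The means of this count under $Q$ and $Q'$ differ by $M\rho(Q,Q')$. Threshold it at the midpoint of the two means. By Hoeffding's inequality, this splits $\mathcal Y$ into a side for $Q$ and a side for $Q'$, and each tensor gives the other side mass at most $\zeta_h$.

Fix one such split for each pair of experts, and one for each pair $(Q_k,P_r)$ such that $r$ does not serve $k$. Let $E_k$ be the intersection of the sides for $Q_k$. The splits between experts make these sets disjoint. A union bound gives the first inequality. The second holds because $P_r(E_k)\le\zeta_h$ whenever $r$ does not serve $k$. ∎

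Except in Section S7, we take $h=\Delta/4$ and write
$$\zeta=e^{-\Delta^2M/32},\qquad\gamma(x)=\mathrm{TV}\{P(x),\widehat P(x)\}+(R+2K)\zeta .$$
Each component then serves at most one state. Let $g=1-\sum_kn_k$ be the weight of the components that serve none. Comparing $P$ and $\widehat P$ on the union of those $E_k$ with $w_k>n_k$ gives
$$g+\sum_k(n_k-w_k)_+=\sum_k(w_k-n_k)_+\le\gamma .\tag{S2}$$

Let $\Sigma=\{\lambda e_k:0\le\lambda\le1,\ k\in[K]\}$, and define
$$s_{rk}(x)=\min\Big[1,\ \big(2-4\rho\{P_r(x),Q_k(x)\}/\Delta\big)_+\Big],\qquad\Phi=\sum_r\delta_rs_r .\tag{S3}$$
By A2, at most one expert is at distance less than $\Delta/2$ from $P_r$, so $s_r\in\Sigma$. Moreover, $s_r=e_k$ exactly when $r$ serves $k$. Hence $\Phi_k\ge n_k$ and $\sum_k(\Phi_k-n_k)\le g$, and (S2) gives
$$g\le\gamma,\qquad\Phi_k\le w_k+\gamma,\qquad|\Phi-w|\le2\gamma .\tag{S4}$$

**Lemma S3.** Let $A_0,A_1,\dots,A_K$ partition $\mathcal Y$, with $A_1,\dots,A_K$ pairwise at Hamming distance at least two. At any fixed $x$, the components of a fit can be divided into $K$ groups such that the weight of group $k$ is within $(M+1)\widehat P(A_0)$ of $\widehat P(A_k)$.

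*Proof.* Draw $Y$ and $Y'$ independently from $P_r$, and change $Y$ into $Y'$ one coordinate at a time. Each of the $M+1$ vectors obtained has law $P_r$. If none lies in $A_0$, then all lie in the same $A_k$. Therefore
$$\max_{k\ge1}P_r(A_k)\ge\sum_{k\ge1}P_r(A_k)^2\ge1-(M+1)P_r(A_0).$$
Put $r$ in a group $k(r)$ that attains the maximum. Then $|\mathbf 1\{k(r)=k\}-P_r(A_k)|\le(M+1)P_r(A_0)$ for all $k\ge1$. Multiply by $\delta_r$ and sum over $r$. ∎

**Lemma S4.** Let $0\le\alpha<1$ and $\beta>0$, and let $\delta$ be a probability vector of length $R$. Suppose that for every $\xi\in(0,1/(K-1))$ there are $K-1$ disjoint subsets of $[R]$, each with weight within $\alpha\xi+\beta$ of $\xi$. Then
$$R\ge\frac{\log\{(1-\alpha)/(2K\beta)\}}{\log b},\qquad b=1+\frac{1+\alpha}{(1-\alpha)(K-1)} .$$

*Proof.* Order the weights decreasingly and put $T_j=\sum_{r\ge j}\delta_r$. Let $\tau=1-\alpha-(K-1)\beta$. The claim is trivial if $\tau\le0$, so assume $\tau>0$.

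Suppose that $T_{j+1}<\tau$. Then $\xi_0=\{T_{j+1}/(K-1)+\beta\}/(1-\alpha)$ is less than $1/(K-1)$. For $\xi$ slightly above $\xi_0$, the $K-1$ subsets have total weight greater than $T_{j+1}$, so one of them contains an index at most $j$. Letting $\xi\downarrow\xi_0$ gives $\delta_j\le(1+\alpha)\xi_0+\beta$. With $C=2(K-1)\beta$, this implies
$$T_j+C\le b\,(T_{j+1}+C).$$
Iterate from $T_{R+1}=0$ to the largest $j$ with $T_j\ge\tau$, which exists because $T_1=1$. We obtain $1-\alpha\le\tau+C\le b^RC\le 2K\beta\, b^R$. ∎

## S3 Proofs of Theorem 2 and Corollary 1

**Theorem 2(i).** Assume that $c_M$ is the largest of the $c_m$. Following Montúfar (2013), we use a code of minimum distance two, namely $\mathcal C=\{y:\sum_my_m\equiv0\bmod c_M\}$. It has $N$ elements.

Let the experts be point masses at distinct $y^1,\dots,y^K\in\mathcal C$, and let $A_k=\{y^k\}$. Where $w=w^\star(\xi)$, a fit with error $\varepsilon$ has $\widehat P(A_0)\le\varepsilon$ and $|\widehat P(A_k)-\xi|\le\varepsilon$ for $k\ge2$. By Lemma S3, Lemma S4 applies with $\alpha=0$ and $\beta=(M+2)\varepsilon$. In this case $\log b=\kappa_K$.

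**Theorem 2(ii).** Consider an exact fit. If $R\ge KM$, there is nothing to prove. Otherwise $\gamma\le K(M+2)\zeta$, and (S2) gives $|n_k-w_k|\le\gamma$. Apply Lemma S4 to the sets of components that serve states $2,\dots,K$, with $\alpha=0$ and $\beta=K(M+2)\zeta$.

**Theorem 2(iii).** Let $\eta\le1/K$. Under $Q_k$, let each response equal $k$ with probability $1-(K-1)\eta$ and take each other value with probability $\eta$. For $k\ge2$, let $A_k=\{(k,\dots,k)\}$. Let $A_0$ consist of the cells at Hamming distance one from one of these points, and let $A_1$ be the rest of $\mathcal Y$.

We have $Q_1(A_1^{\,c})\le KM\eta^{M-1}$, and $Q_k(A_k^{\,c})\le KM\eta$ for $k\ge2$. So, where $w=w^\star(\xi)$, both $P(A_0)$ and $|P(A_k)-\xi|$ for $k\ge2$ are at most $KM\eta^{M-1}+\xi K^2M\eta$. By Lemma S3, an exact fit satisfies the hypothesis of Lemma S4, for small $\eta$, with
$$\alpha=(M+2)K^2M\eta,\qquad\beta=(M+2)KM\eta^{M-1}.$$
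Since $\log b=\kappa_K+O(\eta)$, the claim follows. ∎

**Corollary 1.** The upper bound is Theorem 1(i) with $K=N$. For the lower bound, take the vectorized model
$$\Pr(Y=y\mid x)\propto\exp\big(x_1\mathbf 1\{y\in\mathcal C\}+x_2\mathbf 1\{y=y^1\}\big).$$
Letting $x_1\to\infty$ shows that the closure of its range contains every tensor used in Theorem 2(i) with $K=N$. For fixed $\delta$, the set of tensors within $\varepsilon$ of some mixture of rank-one tensors with weights $\delta$ is compact. So any $\delta$ that works on the range also works on its closure. ∎

## S4 Proof of Proposition 1

Translation and the positive-part map send $t$-flat sets to $t$-flat sets. The latter does so because it is linear on each orthant.

(i) Monotonicity is clear. A continuous map on a box with finite image is constant, which gives the formula for $\omega_0$. For $t\ge K-1$, take $v=w$. For $t\ge p$, let $\widetilde w$ be a piecewise affine interpolant of $w$ with entrywise error at most $\theta$. Then $v=(\widetilde w-\theta\mathbf 1)_+$ has $p$-flat image, $v\le w$ and $|v|\ge1-K\theta$. Let $\theta\to0$.

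(ii) Let $v$ be as in Definition 2, with $t<d$. Put $f(u)=[v\{\iota(u)\}-a]_+$, so that $0\le f(u)\le\theta u$.

Suppose that $f$ never vanishes. Then $f/|f|$ is a continuous self-map of $\mathbb S$ that maps every face into itself. By a standard form of Brouwer's theorem, it is onto. But its image lies in finitely many linear subspaces of dimension at most $t+1\le d$, and these cannot cover $\mathbb S$.

Hence $v\le a$ at some point, and there $|v|\le|a|=1-\theta$. ∎

## S5 Proofs of Theorem 3 and Corollary 2

### S5.1 The lower bound

Consider a fit with continuous links and uniform error at most $\varepsilon$. The maps $s_r$ in (S3) are continuous, and (S4) holds at every $x$ with the constant $\gamma=\varepsilon+(R+2K)\zeta$.

For $0\le t<d$, let $H_t=\{r:\delta_r>\gamma/(t+1)\}$. Since $g\le\gamma$, at each $x$ at most $t$ components of $H_t$ serve no state. For the others $s_r(x)$ is a basis vector, and every $s_r(x)$ lies on a coordinate axis. Hence $\sum_{r\in H_t}\delta_rs_r$ has $t$-flat image, and so does
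$$v=\Big(\sum_{r\in H_t}\delta_rs_r-\gamma\mathbf 1\Big)_+ .$$
By (S4), $v\le w$ and $|v|\ge\sum_{r\in H_t}\delta_r-(K+1)\gamma$. Definition 2 now gives
$$\omega_t\le\sum_r\delta_r\,\mathbf 1\{(t+1)\delta_r\le\gamma\}+(K+1)\gamma .$$
Sum this over $t<d$. Each $r$ contributes at most $\gamma$ in total, and $d(K+1)\le K^2$. Therefore $D\le(R+K^2)\gamma$.

With $U=R+K^2$, it follows that $D\le U(\varepsilon+U\zeta)$. Either $U\ge\sqrt{D/\zeta}$ or $U\zeta\le\sqrt{D\zeta}$. In both cases $U\ge D/(\varepsilon+\sqrt{D\zeta})$, which is (i). ∎

### S5.2 A placement lemma

Call $s\in\Sigma$ *settled* if it is a basis vector. The next lemma combines greedy allocation with a general position argument of the kind used in dimension theory (Hurewicz and Wallman, 1941).

**Lemma S5.** Let $\Omega$ be compact and $t$-flat. Let $v:\Omega\to[0,\infty)^K$ be continuous with $|v|\ge T$, and suppose that $a>0$ and $(n+t+K)a\le T$. Then there are continuous maps $s_1,\dots,s_n:\Omega\to\Sigma$ with $a\sum_rs_r\le v$, at most $t$ of which are unsettled at any one point.

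*Proof.* We construct closed covers $(F_{r1},\dots,F_{rK})$ of $\Omega$ for $r=1,\dots,n$. Write $m_r(z)=\#\{k:z\in F_{rk}\}$. After step $r$ we require two properties.

(a) $a\,\#\{i\le r:z\in F_{ik}\}\le v_k(z)$ for all $z$ and $k$.

(b) The set $\{z:\sum_{i\le r}(m_i(z)-1)\ge j\}$ is $(t-j)$-flat for $0\le j\le t$, and empty for $j>t$.

Both hold for $r=0$. Suppose that they hold after step $r-1$, and put $G_k(z)=a\,\#\{i<r:z\in F_{ik}\}$. This function is upper semicontinuous, so $U_k=\{z:v_k(z)-G_k(z)>a\}$ is open in $\Omega$. By (b),
$$\sum_kG_k\le a(r-1+t)\le T-(K+1)a .$$
Hence the sets $U_k$ cover $\Omega$.

By compactness, there is $\lambda>0$ such that each ball of radius $\lambda$ in $\Omega$ lies in some $U_k$. Choose a finite $\lambda/2$-net $\{z_l\}$ of $\Omega$, and label each $z_l$ with such a $k$. For numbers $b_l\in[0,\lambda^2/2]$, let $C_l$ be the set of $z\in\Omega$ at which $l$ minimizes $\|z-z_l\|^2+b_l$. These closed cells cover $\Omega$, and each point of $C_l$ is at distance less than $\lambda$ from $z_l$. Let $F_{rk}$ be the union of the cells with label $k$. Then $F_{rk}\subseteq U_k$, which gives (a).

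We choose the $b_l$ so as to obtain (b). If $m_r(z)\ge i+1$, then $z$ lies in cells with distinct indices $l_0,\dots,l_i$, so
$$\|z-z_{l_j}\|^2-\|z-z_{l_0}\|^2=b_{l_0}-b_{l_j},\qquad j=1,\dots,i .$$
On an affine subspace $A$, the left sides define an affine map $A\to\mathbb R^i$. If this map is onto, the solutions in $A$ form an affine subspace of dimension $\dim A-i$. If it is not onto, there is no solution in $A$ for almost every $(b_l)$.

Only finitely many index sets occur, and only finitely many subspaces $A$ occur in (b) after step $r-1$. So one choice of $(b_l)$ works for all of them. With that choice, intersecting any of these subspaces with $\{m_r-1\ge i\}$ lowers its dimension by at least $i$. This gives (b) after step $r$.

Finally, let $B_r=\{z:m_r(z)\ge2\}$. These sets are compact, and by (b) no point lies in $t+1$ of them. So, for some $\sigma>0$, no point is within $\sigma$ of $t+1$ of them. Off $B_r$, the unique index $k_r(z)$ with $z\in F_{r,k_r(z)}$ is locally constant. Define
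$$s_r(z)=\min\{1,\operatorname{dist}(z,B_r)/\sigma\}\,e_{k_r(z)},$$
with $s_r=0$ on $B_r$ and $\operatorname{dist}(z,\emptyset)=\infty$. These maps are continuous, at most $t$ are unsettled at any point, and $a\sum_rs_r\le v$ by (a). ∎

### S5.3 The upper bounds

Suppose that we have weights $\delta_r$ with total $W\le1$, and continuous maps $s_r:\mathcal X\to\Sigma$ with $\sum_r\delta_rs_r\le w$. Where $s_r(x)=\lambda e_k$, form $P_r(x)$ by mixing each marginal of $Q_k(x)$ with the uniform marginal, in proportions $\lambda$ and $1-\lambda$. These links are continuous. Add one constant component of weight $1-W$. The settled components sum to at most $P(x)$ entrywise, so
$$\mathrm{TV}\{P(x),\widehat P(x)\}\le1-W+\sum_r\delta_r\mathbf 1\{s_r(x)\text{ is unsettled}\}.\tag{S5}$$

By a *stage* we mean an application of Lemma S5 with $n=(\lfloor T/a\rfloor-t-K)_+$. A stage adds components of weight $a$, whose total weight is between $T-(t+K+1)a$ and $T_+$. It contributes at most $ta$ to the last sum in (S5).

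Both constructions start from $K$ components with $s_k\equiv e_k$ and weights $\mu_k=\min_xw_k(x)$. Their total weight is $W_0=1-\omega_0$. Let $W_j$ denote the total weight after stage $j$.

**First bound in (ii).** Work on $\Omega=\mathcal X$ if $p\le K-1$. Otherwise work on $\Omega=w(\mathcal X)$ and compose with $w$. In both cases $\Omega$ is $d$-flat.

Run two stages with $t=d$ and weights
$$a_1=\varepsilon(1-\sqrt\varepsilon)/d,\qquad a_2=\varepsilon^{3/2}/(3K).$$
In stage $j$, let $v$ be $w$ minus the sum of $\delta_rs_r$ over earlier components, and let $T=1-W_{j-1}$. Then $1-W_j\le2Ka_j$. By (S5), the error is at most $da_1+da_2+2Ka_2\le\varepsilon$. The number of components is at most
$$K+1+\frac{\omega_0}{a_1}+\frac{2Ka_1}{a_2}\le\frac{d\,\omega_0}\varepsilon+\frac{8K^2}{\sqrt\varepsilon}.$$

**Second bound in (ii).** Let $J=\lceil\log_2(d+1)\rceil$ and $t_j=2^j-1$. Then $\omega_{t_J}=0$ and $2^J\le2K$. Put $v_0=\mu$. For $1\le j\le J$, choose a map $v_j$ as in Definition 2, with $t_j$-flat image and $|v_j|\ge1-\omega_{t_j}-\varepsilon/4$. The image $\Omega_j$ of $(v_1,\dots,v_j)$ is compact and $2^{j+1}$-flat.

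Run stage $j$ on $\Omega_j$ with
$$t=2^{j+1},\qquad a_j=\frac{\varepsilon}{J2^{j+3}},\qquad T=1-\omega_{t_j}-\frac\varepsilon4-W_{j-1}.$$
Let $v$ be $\max(v_0,\dots,v_j)$ minus the sum of $\delta_rs_r$ over earlier components. By induction, this is a nonnegative continuous function on $\Omega_j$ with $|v|\ge T$. After the stage,
$$1-W_j\le\omega_{t_j}+\varepsilon/4+(2^{j+1}+K+1)a_j\le\omega_{t_j}+K\varepsilon .$$
These $J$ stages have total unsettled weight at most $\varepsilon/4$ at each point.

Run one more stage on $\Omega_J$, applied to the remaining part of $\max(v_0,\dots,v_J)$, with
$$t=2^{J+1},\qquad a=\frac{\varepsilon}{2(2^{J+2}+K+1)},\qquad T=1-\frac\varepsilon4-W_J .$$
Its unsettled weight and the final value of $1-W$ sum to at most $3\varepsilon/4$. So the error is at most $\varepsilon$.

Stage $j$ uses at most $(1-W_{j-1})/a_j\le J2^{j+3}(\omega_{t_{j-1}}/\varepsilon+K)$ components. The last stage uses at most $K\varepsilon/a\le19K^2$. By monotonicity of the widths, $\sum_{i\ge0}2^i\omega_{2^i-1}\le2D$. The total is therefore at most
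$$32JD/\varepsilon+32JK^2+19K^2+K+1\le32J(D/\varepsilon+2K^2).$$

**Part (iii).** Let $R=\lceil\eta^{-M}\rceil$, so that every entry of $P(x)$ is at least $1/R$. List the cells of $\mathcal Y$ in a Gray code order, in which consecutive cells differ in one response. Divide $[0,1]$ into consecutive intervals whose lengths are the cell probabilities in this order.

Let $P_r(x)$ be the law of the cell that contains a uniform point of $[(r-1)/R,r/R]$. This law is continuous in $x$. It is supported on at most two consecutive cells, so it has rank one. Finally, $P=R^{-1}\sum_rP_r$. ∎

### S5.4 Proof of Corollary 2

Theorem 1(ii) gives $R_0=O(M)$. For the reverse bound, some $w_k$ ranges over an interval of length $\theta>0$. For an exact fit, (S2) places each point of this interval within $(R+2K)\zeta$ of one of the $2^R$ subset sums of $\delta$. So $\theta\le2^{R+1}(R+2K)\zeta$, which forces $R$ to be at least of order $M$.

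The statement on $R_0^{\rm c}$ follows from Theorem 3(i) and (iii).

When $\varepsilon\to0$ and $\log(1/\varepsilon)=o(M)$, Theorem 3 gives
$$D\le\liminf\varepsilon R^{\rm c}_\varepsilon\le\limsup\varepsilon R^{\rm c}_\varepsilon\le d\,\omega_0\le d .$$
If $d=1$, then $D=\omega_0$. If $w$ maps the first $d$ coordinates of the box homeomorphically onto $\mathbb S$, then $D=d$ by Proposition 1(ii). ∎

## S6 Proof of Theorem 4

Each $s_{rk}$ in (S3) is $8\Lambda/\Delta$-Lipschitz, and its gradient vanishes almost everywhere on the set where $s_{rk}\in\{0,1\}$. For each $r$, the inequality $0<s_{rk}<1$ holds for at most one $k$, and only if $r$ serves no state. Hence, almost everywhere,
$$\sum_k\|\nabla\Phi_k\|_2\le(8\Lambda/\Delta)\,g\le(8\Lambda/\Delta)\,\gamma .$$
By A4 and (S4),
$$\mathrm E|w-\mathrm Ew|\le2\,\mathrm E|w-\Phi|+\mathrm E|\Phi-\mathrm E\Phi|\le(4+8C_X\Lambda/\Delta)\,\mathrm E\gamma(X).$$
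This is the lower bound.

For the converse we use a quantile construction, as in Norets (2010). Let $F_k=w_1+\dots+w_k$ with $F_0=0$, and put $u_r=(r-1/2)/R$, $\delta_r=1/R$ and $b=2\Lambda_w/\Lambda$. Where $F_{k-1}(x)<u_r\le F_k(x)$, set $s_r(x)=\lambda_r(x)e_k$, with
$$\lambda_r(x)=\min\Big\{1,\ \min_{1\le j<K}|u_r-F_j(x)|/b\Big\}.$$
Form the links from these maps as in Section S5.3.

If $x$ and $x'$ give the same $k$, then
$$\rho\{P_r(x),P_r(x')\}\le|\lambda_r(x)-\lambda_r(x')|+\rho\{Q_k(x),Q_k(x')\}\le\Lambda\|x-x'\|_2 .$$
Otherwise $u_r$ lies between $F_j(x)$ and $F_j(x')$ for some $1\le j<K$. The distance is then at most $\lambda_r(x)+\lambda_r(x')\le\Lambda\|x-x'\|_2/2$. So the links are $\Lambda$-Lipschitz.

To bound the error, draw $V$ uniformly from $[0,1]$. Use it both to select a state through $(F_k)$ and to select the component $r=\lceil RV\rceil$. The selected component equals the selected expert unless $V$ is within $b+1/(2R)$ of one of $F_1,\dots,F_{K-1}$. This event has probability at most $K(2b+1/R)$. ∎

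## S7 Proof of Theorem 5

Let $\pi=\mathrm Ew(X)$. By the data processing inequality, the fit $\sum_k\pi_kQ_k$ has error at most $\mathrm E\,\mathrm{KL}\{w(X)\,\|\,\pi\}=I(Z;X)$. This is the upper bound.

For the lower bound, put
$$h^2=\frac{2\log\{(R+K)M\}}M,\qquad\theta^2=\frac{64Lh}{\eta^2\Delta}.$$
We must show that every logistic fit has error at least $I(Z;X)-8K\theta$. Since $I(Z;X)\le\log K$, we may assume that $\theta<1$. Then $h<\Delta$ and $(R+K)\zeta_h=1/M\le h\le\theta^2$. We use the notation of Lemma S2 with this radius $h$.

**Step 1: each component serves at most one state with probability greater than $\theta^2$.** Fix $r$ and $k$. Let $A$ be the event that $r$ serves $k$ at $X$, and suppose that $a=\Pr(A)>\theta^2$. Write $p_m(j)$ and $q_m(j)$ for the marginal probabilities of $P_r(X)$ and $Q_k(X)$. Put
$$\tau_m=\mathrm{TV}(p_m,q_m),\qquad\ell_{mj}=\log\frac{p_m(j)}{q_m(j)}-\log\frac{p_m(1)}{q_m(1)},$$
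and let $V_m=\max_j|\ell_{mj}|$ and $\nu_m=\max_j\mathrm E|\ell_{mj}|$. Each $\ell_{mj}$ is an affine function of $X$.

We have
$$\tau_m\le2V_m\qquad\text{and}\qquad\min(V_m,1)\le4\tau_m/\eta .\tag{S6}$$
The first inequality holds because $p_m\ge e^{-2V_m}q_m$. The second is trivial if $\tau_m>\eta/2$. Otherwise it follows from $|\log\{p_m(j)/q_m(j)\}|\le2\tau_m/\eta$.

Apply A5, with $s=a/(2L)$, to an $\ell_{mj}$ that attains $\nu_m$. It shows that $V_m\ge s\nu_m$ on a part of $A$ with probability at least $a/2$. By (S6),
$$\frac{as}2\min(\nu_m,1)\le\frac4\eta\,\mathrm E(\tau_m\mathbf 1_A).$$
On $A$, the average of the $\tau_m$ is at most $h$. Averaging over $m$ therefore gives
$$\frac1M\sum_m\min(\nu_m,1)\le\frac{16Lh}{a\eta}.$$
By (S6) and $c_m\le1/\eta$, we also have $\mathrm E\tau_m\le\min(1,2c_m\nu_m)\le(2/\eta)\min(\nu_m,1)$. Hence
$$\mathrm E\,\rho\{P_r(X),Q_k(X)\}\le\frac{32Lh}{a\eta^2}<\frac\Delta2 .$$
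By A2 and the triangle inequality, this cannot hold for two different states.

Assign each component to its state of this kind, or to any state if it has none. Let $\bar\delta_k$ be the total weight assigned to $k$. Let $o_k(x)$ be the weight of the components that serve $k$ at $x$ but are assigned elsewhere. Then
$$\sum_k\bar\delta_k=1,\qquad n_k(x)\le\bar\delta_k+o_k(x),\qquad\mathrm E\,o_k(X)\le\theta^2 .$$

**Step 2: a variational bound.** Fix $x$ and take the sets $E_k$ of Lemma S2. Define $f:\mathcal Y\to(0,\infty)$ to equal
$$f_k=\frac{w_k(x)+\theta}{\bar\delta_k+\theta}$$
on $E_k$, and $\theta/(1+\theta)$ elsewhere. Then $f\le2/\theta$ and $|\log f|\le\log(2/\theta)\le1/\theta$.

The Donsker–Varadhan inequality and $\log u\le u-1$ give
$$\mathrm{KL}(P\,\|\,\widehat P)\ge\mathrm E_P\log f+1-\mathrm E_{\widehat P}f .$$
By Lemma S2,
$$\mathrm E_P\log f\ge\sum_kw_k\log f_k-\frac{2(R+K)\zeta_h}\theta\ge\sum_kw_k\log\frac{w_k}{\bar\delta_k+\theta}-2\theta,$$
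$$\mathrm E_{\widehat P}f\le\theta+\sum_kf_k(\bar\delta_k+o_k+\zeta_h)\le1+(K+1)\theta+\frac2\theta\sum_k(o_k+\theta^2).$$
Now average over $X$. By the log-sum inequality,
$$\mathrm E\sum_kw_k(X)\log\frac{w_k(X)}{\bar\delta_k+\theta}=I(Z;X)+\sum_k\pi_k\log\frac{\pi_k}{\bar\delta_k+\theta}\ge I(Z;X)-K\theta .$$
Collecting terms,
$$\mathrm E\,\mathrm{KL}\{P(X)\,\|\,\widehat P(X)\}\ge I(Z;X)-(6K+3)\theta\ge I(Z;X)-8K\theta .\qquad ∎$$
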